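\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand\R{\mathbb{R}}
\newcommand\C{\mathbb{C}}
\newcommand\E{\mathbb{E}}
\renewcommand\P{\mathbb{P}}
\newcommand\SL{\mathrm{SL}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand\eps{\varepsilon}
\newcommand\wT{\widetilde T}

\begin{document}

\title{A Sum--Difference Inequality for Lyapunov Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\gamma(V)$ be the Lyapunov exponent at zero energy of the one-dimensional Anderson model with single-site variable $V$. For i.i.d.\ real $X,Y$ with a finite logarithmic moment we prove that
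\[
   \gamma(X-Y)\le\gamma(X+Y).
\]
The lower bound persists at every energy and under every deterministic background potential. If $V$ has a finite logarithmic moment and a non-negative characteristic function, for instance if it is centred Gaussian, then the slowest growth of the transfer matrices over all energies and backgrounds occurs at the band centre with no background. For every law with a finite logarithmic moment we determine the slowest growth rate up to universal constants, and for every law with finite variance we find its exact weak disorder asymptotics. Finally, in a product of i.i.d.\ matrices from $\SL_2(\C)$ with integrable log-norm, inverting a deterministic set of factors cannot increase the growth rate of the expected log-norm. This fails in $\SL_d(\R)$ for each $d\ge3$.
\end{abstract}

\maketitle

\section{Introduction}

The difference of two i.i.d.\ random variables tends to be smaller than their sum. Lifshits, Schilling and Tyurin \cite{LST}, extending a result of Buja et al.\ \cite{BLRS}, proved that
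\begin{equation}\label{e:lst}
   \E\,\psi(X-Y)\le\E\,\psi(X+Y)
\end{equation}
for every continuous real-valued negative definite function $\psi$. Does this principle survive when sums of random numbers are replaced by products of random matrices?

The basic test case is the Anderson model with energy $E\in\R$ and a deterministic real background $b=(b_n)$,
\[
   -u_{n+1}-u_{n-1}+(V_n+b_n)u_n=Eu_n .
\]
Here the $V_n$ are independent copies of a real random variable $V$. We assume that $V$ is \emph{log-integrable}, i.e.\ $\E\log(1+|V|)<\infty$. Put
\[
   T(v)=\begin{pmatrix}v&-1\\1&0\end{pmatrix},\qquad
   \gamma(V)=\lim_{n\to\infty}\frac1n\,\E\log\|T(V_n)\cdots T(V_1)\| .
\]
For $b=0$ the Lyapunov exponent at energy $E$ is $\gamma(V-E)$, and its reciprocal is the localization length. The energy can be absorbed into $b$, so the slowest growth compatible with the given noise is
\[
   \gamma_*(V)=\inf_b\ \liminf_{n\to\infty}\frac1n\,
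   \E\log\|T(V_n+b_n)\cdots T(V_1+b_1)\| ,
\]
where $b$ runs over all real sequences, bounded or not. How large is $\gamma_*(V)$, and which background attains it?

Furstenberg's theorem \cite{F} gives $\gamma(V-E)>0$ for non-constant $V$. Quantitative lower bounds were derived from unitary representations by Shubin, Vakilian and Wolff \cite{SVW}. For non-stationary products, exponential growth was established by Goldsheid \cite{G} and by Gorodetski and Kleptsyn \cite{GK}; the Anderson model with a background is one of the motivations of \cite{GK}. These arguments bound the growth rate from below by a spectral gap or by an entropy, and they do not identify the least possible rate.

We prove that for log-integrable i.i.d.\ $X,Y$
\begin{equation}\label{e:sd}
   \gamma(X-Y)\le\gamma_*(X+Y)\le\gamma(X+Y),
\end{equation}
and that for log-integrable $V$ with a non-negative characteristic function
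\begin{equation}\label{e:centre}
   \gamma_*(V)=\gamma(V).
\end{equation}
In particular, for such $V$ the localization length is largest at the band centre $E=0$, at every strength of the disorder. We know of no earlier proof of this, even for Gaussian $V$.

For other laws we have no exact formula for $\gamma_*$, but we obtain its order of magnitude. Throughout, a prime denotes an independent copy. For every log-integrable $V$,
\begin{equation}\label{e:univ}
   \tfrac1{144}\,\Lambda(V)\le\gamma_*(V)\le\inf_{E\in\R}\gamma(V-E)\le\tfrac12\,\Lambda(V),
\end{equation}
where $\Lambda(V)=\E\log\big(1+(V-V')^2\big)$. If $V$ has finite variance, then
\begin{equation}\label{e:weak}
   \lim_{\eps\to0}\frac{\gamma_*(\eps V)}{\eps^2}=\kappa\Var V,
   \qquad \kappa=\frac{\Gamma(3/4)^2}{\Gamma(1/4)^2}=0.1142\ldots
\end{equation}

Section~\ref{s:main} contains a comparison theorem which implies \eqref{e:sd} and \eqref{e:centre} and also gives almost sure lower bounds. We deduce \eqref{e:univ} in Section~\ref{s:energy} and \eqref{e:weak} in Section~\ref{s:weak}. Section~\ref{s:groups} treats general products in $\SL_2(\C)$ and in other groups with a negative definite length. In Section~\ref{s:counter} we show that the inequality for general products breaks down for larger matrices.

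\section{Main result}\label{s:main}

A continuous real function $\psi$ on a topological group, with $\psi(1)=0$ and $\psi(g^{-1})=\psi(g)$, is called \emph{negative definite} if
\[
   \sum_{i,j}c_ic_j\,\psi(g_i^{-1}g_j)\le0
   \qquad\text{whenever } c_i\in\R,\ \ \sum_i c_i=0 .
\]
By Schoenberg's theorem, $e^{-s\psi}$ is then positive definite for every $s>0$; see \cite[Appendix C]{BHV}. Our main example is
\[
   \psi(g)=\log\|g\|\qquad\text{on }\SL_2(\R)\text{ or }\SL_2(\C),
\]
where $\|\cdot\|$ is the operator norm for the Euclidean norm $|\cdot|$. Indeed, $2\log\|g\|$ is the distance by which $g$ moves the base point of the hyperbolic plane or space, and the hyperbolic distance is a negative definite kernel by a theorem of Faraut and Harzallah \cite{FH}.

For a random matrix $g$ of determinant one with $\E\log\|g\|<\infty$ and independent copies $g_j$, write
\[
   \lambda(g)=\lim_{n\to\infty}\frac1n\,\E\log\|g_n\cdots g_1\|.
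\]
We need two classical facts, see \cite[Part A, Chapter III]{BL} and \cite{FK}. Suppose that $g\in\SL_2(\R)$ and that no finite non-empty set of lines is invariant under all matrices in the support of $g$. Then
\begin{itemize}
\item[(F1)] $n^{-1}\E\log|g_n\cdots g_1u|\to\lambda(g)$ uniformly over unit vectors $u$;
\item[(F2)] $\lambda(g)=\int\E\log|gu|\,\nu(du)$ for every stationary probability measure $\nu$ on the projective line, whose points are represented by unit vectors.
\end{itemize}
Observe that $T(v)=U(v)S$, where
\[
   U(v)=\begin{pmatrix}1&v\\0&1\end{pmatrix},\qquad
   S=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.
\]
If $V$ is non-constant, the group generated by the support of $T(V)$ contains $U(v)$ and $S^{-1}U(v)S$ for some $v\ne0$. These have no common invariant finite non-empty set of lines, so (F1) and (F2) apply to $T(V)$.

Let $\varphi_V$ denote the characteristic function of $V$.

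\begin{theorem}\label{t:main}
Let $W$ be a log-integrable random variable with $\varphi_W\ge0$, and let $V_1,V_2,\dots$ be independent real random variables such that
\begin{equation}\label{e:dom}
   |\varphi_{V_j}(\xi)|\le\varphi_W(\xi),\qquad \xi\in\R,\ j\ge1 .
\end{equation}
Then $T_n=T(V_n)\cdots T(V_1)$ satisfies
\begin{equation}\label{e:mean}
   \E\log\|T_n\|\ge(n-1)\,\gamma(W),\qquad n\ge1 .
\end{equation}
For each $a<\gamma(W)$ there is $c>0$, depending only on $a$ and the law of $W$, such that
\begin{equation}\label{e:ld}
   \P\big(\log\|T_n\|\le a(n-1)\big)\le e^{-c(n-1)},\qquad n\ge1 .
\end{equation}
Consequently, $\liminf_n n^{-1}\log\|T_n\|\ge\gamma(W)$ almost surely.
\end{theorem}

The $V_j$ need not have the same law or any moments, and \eqref{e:dom} is unaffected if $V_j$ is replaced by $V_j+b_j$.

We first compare negative moments. Let $W_j$ be independent copies of $W$, and put
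\[
   \wT_n=T(W_n)\cdots T(W_1),\qquad
   \rho_W(s)=\limsup_{n\to\infty}\big(\E\|\wT_n\|^{-s}\big)^{1/n},\quad s>0 .
\]
As in \cite{F,SVW,G}, we average a unitary representation. Two things make the resulting bound exact. The positivity of $\varphi_W$ leads to a self-adjoint operator, whose norm can be identified by Kesten's argument \cite{K}. Moreover, we have a whole family of representations at our disposal and can let $s\to0$.

\begin{lemma}\label{l:moments}
Under the assumptions of Theorem~\ref{t:main},
$\E\|T_n\|^{-s}\le\rho_W(s)^{n-1}$ for all $s>0$ and $n\ge1$.
\end{lemma}

\begin{proof}
The function $\|g\|^{-s}$ is positive definite. Hence there are a strongly continuous unitary representation $\pi$ of $\SL_2(\R)$ and a cyclic unit vector $\Omega$ with
\[
   \|g\|^{-s}=\langle\pi(g)\Omega,\Omega\rangle .
\]
This formula shows that $\pi(-I)\Omega=\Omega$. Since $-I$ is central and $\Omega$ is cyclic, $\pi(-I)$ is the identity. As $S^2=-I$, the unitary operator $\pi(S)$ is self-adjoint.

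By Stone's theorem, $\pi(U(v))=e^{iv\Xi}$ for a self-adjoint operator $\Xi$, and so $\E\,\pi(U(V_j))=\varphi_{V_j}(\Xi)$. Define
\[
   R=\sqrt{\varphi_W}\,(\Xi),\qquad
   C_j=\frac{\varphi_{V_j}}{\varphi_W}(\Xi),\qquad
   M=R\,\pi(S)\,R,
\]
with the convention $0/0=0$. The operators $R$ and $M$ are self-adjoint contractions. By \eqref{e:dom}, $C_j$ is a contraction and $\varphi_{V_j}(\Xi)=RC_jR$. Independence gives
\[
   \E\,\pi(T_n)=R\,C_nMC_{n-1}M\cdots MC_1R\,\pi(S),
\]
whence $\E\|T_n\|^{-s}\le\|M\|^{n-1}$.

It remains to show that $\|M\|\le\rho_W(s)$. Take $h\in\SL_2(\R)$ and put $x=R\pi(h)\Omega$. Since
\[
   RM^kR=\big(R^2\pi(S)\big)^kR^2=\E\,\pi\big(\wT_{k+1}S^{-1}\big),
\]
we have
\[
   \langle M^kx,x\rangle=\E\big\|h^{-1}\wT_{k+1}S^{-1}h\big\|^{-s}
   \le\|h\|^{2s}\,\E\|\wT_{k+1}\|^{-s}.
\]
Letting $k\to\infty$ through even integers, we see that $x$ lies in the spectral subspace of $M$ corresponding to $[-\rho_W(s),\rho_W(s)]$. By cyclicity, this closed subspace contains the range of $R$. It also contains $\ker R$, on which $M$ vanishes. Therefore it is the whole space.
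\end{proof}

The variable $W$ is symmetric, because $\varphi_W$ is real. Its truncations $W^{(N)}=W\mathbf 1_{\{|W|\le N\}}$ therefore satisfy
\begin{equation}\label{e:trunc}
   \varphi_{W^{(N)}}(\xi)=\E\cos\big(\xi W^{(N)}\big)\ge\E\cos(\xi W)=\varphi_W(\xi)\ge0 .
\end{equation}

\begin{lemma}\label{l:limit}
Let $W$ be log-integrable with $\varphi_W\ge0$, and let $a<\gamma(W)$. Then $\rho_W(s)\le e^{-sa}$ for all sufficiently small $s>0$.
\end{lemma}

\begin{proof}
The case $W=0$ is trivial, so let $W$ be non-constant. Suppose first that $W$ is bounded, and fix $a_1\in(a,\gamma(W))$. By (F1) there is $k$ such that $\E\log|\wT_ku|\ge ka_1$ for all unit vectors $u$. These logarithms are uniformly bounded. Thus, for small $s$ and uniformly in $u$,
\[
   \E|\wT_ku|^{-s}\le1-ska_1+O(s^2)\le e^{-ska}.
\]
Iteration gives $\E\|\wT_{mk}\|^{-s}\le\E|\wT_{mk}u|^{-s}\le e^{-smka}$. Fewer than $k$ further matrices change the norm by a bounded factor, so $\rho_W(s)\le e^{-sa}$.

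For general $W$, Lemma~\ref{l:moments} and \eqref{e:trunc} yield $\rho_W(s)\le\rho_{W^{(N)}}(s)$. It is thus enough to check that $\gamma(W^{(N)})\to\gamma(W)$, for which we follow \cite{FK}. Let $\nu_N$ be a stationary measure for $T(W^{(N)})$. The laws of $W^{(N)}$ converge in total variation, so every weak limit point of $(\nu_N)$ is stationary for $T(W)$. For unit vectors $u$,
\[
   \big|\E\log|T(W^{(N)})u|-\E\log|T(W)u|\big|
   \le\E\big[\mathbf 1_{\{|W|>N\}}\log\|T(W)\|\big]\longrightarrow0 ,
\]
and both expectations on the left are continuous in $u$. The required convergence now follows from (F2).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Let $a<a_1<\gamma(W)$. By the two lemmas there is $s>0$, depending only on $a_1$ and the law of $W$, such that
\[
   \E\exp\big(-s\log\|T_n\|\big)\le e^{-sa_1(n-1)} .
\]
Jensen's inequality gives $\E\log\|T_n\|\ge a_1(n-1)$, and \eqref{e:mean} follows as $a_1\uparrow\gamma(W)$. Markov's inequality gives \eqref{e:ld} with $c=s(a_1-a)$. The last assertion follows by the Borel--Cantelli lemma.
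\end{proof}

\begin{corollary}\label{c:main}
The inequalities \eqref{e:sd} hold for all log-integrable i.i.d.\ $X,Y$. If $V$ is log-integrable and $\varphi_V\ge0$, then
\[
   \gamma_*(V)=\min_{E\in\R}\gamma(V-E)=\gamma(V).
\]
\end{corollary}

\begin{proof}
For the first statement use $|\varphi_{X+Y+b_j}|=|\varphi_X|^2=\varphi_{X-Y}$ and take $W=X-Y$. For the second take $W=V$. The upper bounds on $\gamma_*$ come from constant backgrounds.
\end{proof}

The second statement covers all symmetric infinitely divisible log-integrable laws, among them the centred Gaussian, Laplace and symmetric stable laws. It also covers differences of two i.i.d.\ uniform or Bernoulli variables.

\begin{remark}
For symmetric $W$, the L\'evy--Khintchine formula shows that \eqref{e:dom} is equivalent to $\E\,\psi(W)\le\E\,\psi(V_j+t)$ for all $t\in\R$ and all negative definite $\psi$ on $\R$. Theorem~\ref{t:main} thus transfers the order behind \eqref{e:lst} from potentials to Lyapunov exponents.
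\end{remark}

\begin{remark}
In \eqref{e:centre}, symmetry of $V$ would not be enough. Let $V=\pm5$ with equal probabilities. A solution of $u_{n+1}=V_nu_n-u_{n-1}$ with $|u_1|\ge|u_0|$ grows at least fourfold at each step, so $\gamma(V)\ge\log4$. On the other hand, $\gamma(V+5)\le\E\log\|T(V+5)\|\le\frac12\log11<\log4$.
\end{remark}

\section{A relation to logarithmic energy}\label{s:energy}

Theorem~\ref{t:main} can be applied to any log-integrable $V$. Let $\eta$ be independent of $(V,V')$ and equal to $0$ or $1$ with equal probabilities. The characteristic function of $\eta(V-V')$ is $\frac12(1+|\varphi_V|^2)\ge|\varphi_V|$. Hence
\begin{equation}\label{e:lazy}
   \gamma_*(V)\ge\gamma\big(\eta(V-V')\big).
\end{equation}
This leaves a single stationary model to be estimated.

\begin{theorem}\label{t:univ}
The bounds \eqref{e:univ} hold for every log-integrable $V$. Moreover, for each deterministic real sequence $b$, almost surely
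\[
   \liminf_{n\to\infty}\frac1n\log\|T(V_n+b_n)\cdots T(V_1+b_1)\|\ge\frac{\Lambda(V)}{144}.
\]
\end{theorem}

The proof uses an uncertainty principle: $y$ and $-1/y$ cannot both be spread out.

\begin{lemma}\label{l:unc}
Let $y$ be a real random variable with $\P(y=0)=0$, and let $f$ and $f^*$ be the characteristic functions of $y$ and $-1/y$. Then, for every $w\in\R$,
\[
   J:=\int_0^\infty(1-\cos w\xi)\big(|f(\xi)|^2+|f^*(\xi)|^2\big)\frac{d\xi}\xi
   \ge\frac1{36}\log(1+w^2).
\]
\end{lemma}

\begin{proof}
We may assume that $t=w^2>0$. We use the formula
\begin{equation}\label{e:log}
   \int_0^\infty(1-\cos w\xi)\,e^{-z\xi}\,\frac{d\xi}\xi
   =\frac12\log\Big(1+\frac{w^2}{z^2}\Big),\qquad\Re z>0 .
\end{equation}
Set
\[
   F(x)=\int_0^\infty(1-\cos w\xi)\,e^{-2\xi}\cos(x\xi)\,\frac{d\xi}\xi .
\]
With $r=1/(4+x^2)$, formula \eqref{e:log} gives
\[
   e^{4F(x)}=\Big|1+\frac t{(2-ix)^2}\Big|^2=1-2tr+(16t+t^2)r^2 .
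\]
This polynomial in $r$ has its minimum $16/(16+t)$ at $r=1/(16+t)$. If $|x|\le1$, then $r\ge1/5$ and its value is at least $1+(6t+t^2)/25$. One of the numbers $x$ and $-1/x$ lies in $[-1,1]$. Therefore
\[
   F(x)+F(-1/x)\ge\frac14\log\frac{16\,(25+6t+t^2)}{25\,(16+t)}
   \ge\frac14\log\Big(1+\frac t6\Big),
\]
where the last step is a comparison of coefficients after clearing the denominator. Put $x=y$ and take expectations. By the Cauchy--Schwarz inequality and \eqref{e:log} with $z=4$,
\begin{align*}
   \frac1{16}\log^2\Big(1+\frac t6\Big)
   &\le\Big(\int_0^\infty(1-\cos w\xi)\,e^{-2\xi}\,\Re(f+f^*)\,\frac{d\xi}\xi\Big)^2\\
   &\le\frac12\log\Big(1+\frac t{16}\Big)\cdot2J .
\end{align*}
The function $v\mapsto\log(1+e^v)$ is log-concave; on differentiating twice, this reduces to $\log(1+e^v)\le e^v$. Since $(t/6)^2=(t/16)(4t/9)$, it follows that
\[
   \log^2(1+t/6)\ge\log(1+t/16)\,\log(1+4t/9).
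\]
Thus $J\ge\frac1{16}\log(1+4t/9)\ge\frac1{36}\log(1+t)$.
\end{proof}

We shall also use the following elementary estimate. If $\vartheta$ is uniformly distributed on the unit sphere of $\R^d$, the singular value decomposition shows that
\begin{equation}\label{e:sphere}
   \log\|h\|-C_d\le\E\log|h\vartheta|\le\log\|h\|,\qquad h\in\SL_d(\R),
\end{equation}
with $C_d=-\E\log|\vartheta_1|<\infty$.

\begin{proof}[Proof of Theorem~\ref{t:univ}]
Both lower bounds follow from Theorem~\ref{t:main} with $W=\eta(V-V')$, once we know that
\begin{equation}\label{e:72}
   \gamma(W)\ge\tfrac1{72}\,\E\log(1+W^2)
\end{equation}
for log-integrable $W$ with $\varphi=\varphi_W\ge0$. By \eqref{e:trunc} and \eqref{e:mean} we have $\gamma(W)\ge\gamma(W^{(N)})$. By monotone convergence, we may therefore assume that $W$ is bounded.

Let $y_0$ be a standard Cauchy variable independent of the $W_j$, and set $y_j=W_j-1/y_{j-1}$. Then
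\begin{equation}\label{e:ric}
   \wT_n\binom{y_0}1=y_0\cdots y_{n-1}\binom{y_n}1 .
\end{equation}
Given $W_1,\dots,W_j$, the variables $y_j$ and $-1/y_j$ have Cauchy laws, with location and scale in a compact subset of $\R\times(0,\infty)$ that depends only on $j$ and the bound on $W$. So all logarithms below are integrable. Let $f_j$ and $f_j^*$ be the characteristic functions of $y_j$ and $-1/y_j$, and note that $f_j=\varphi f^*_{j-1}$.

Consider the logarithmic energy $\mathcal I(y)=\E\log|y-y'|$. Clearly
\[
   \mathcal I(-1/y_j)=\mathcal I(y_j)-2\,\E\log|y_j| .
\]
Apply \eqref{e:log} to $w=y_j-y_j'$ and to $w=1/y_{j-1}-1/y'_{j-1}$, take expectations, subtract, and let $z\downarrow0$. We obtain
\[
   \Delta_j:=\mathcal I(y_j)-\mathcal I(-1/y_{j-1})
   =\int_0^\infty(1-\varphi^2)\,|f^*_{j-1}|^2\,\frac{d\xi}\xi .
\]
Since $(y-y')^2\le(1+y^2)(1+y'^2)$, it follows from \eqref{e:ric} that
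\[
   \sum_{j=1}^n\Delta_j=\mathcal I(y_n)-\mathcal I(y_0)+2\,\E\log|y_0\cdots y_{n-1}|
   \le2\,\E\log\|\wT_n\|+C,
\]
where $C=\E\log(1+y_0^2)-\mathcal I(y_0)$ does not depend on $n$. On the other hand, $0\le\varphi\le1$ implies
\[
   (1-\varphi^2)|f^*_{j-1}|^2\ge(1-\varphi)(1+\varphi^2)|f^*_{j-1}|^2
   =(1-\varphi)\big(|f^*_{j-1}|^2+|f_j|^2\big).
\]
Regroup the terms, write $1-\varphi(\xi)=\E(1-\cos W\xi)$, and apply Lemma~\ref{l:unc}:
\[
   \sum_{j=1}^n\Delta_j
   \ge\sum_{j=1}^{n-1}\int_0^\infty(1-\varphi)\big(|f_j|^2+|f_j^*|^2\big)\frac{d\xi}\xi
   \ge\frac{n-1}{36}\,\E\log(1+W^2).
\]
Dividing by $2n$ and letting $n\to\infty$ proves \eqref{e:72}.

For the upper bound, choose $E$ to minimize $\E\log(1+(V-E)^2)$. This is possible because the function is differentiable in $E$ and tends to infinity with $|E|$. Put $Z=V-E$. The derivative vanishes at the minimum, and the minimum does not exceed the average over $E=V'$. Hence
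\[
   \E\,\frac Z{1+Z^2}=0,\qquad \E\log(1+Z^2)\le\Lambda(V).
\]
For a unit vector $u$ we have $|T(Z)u|^2\le1+Z^2-2Zu_1u_2$, and so
\[
   2\log|T(Z)u|\le\log(1+Z^2)-2u_1u_2\,\frac Z{1+Z^2}.
\]
Thus $\E\log|T(Z)u|\le\frac12\Lambda(V)$ for all unit $u$. Iterating and using \eqref{e:sphere}, we get $\gamma(V-E)\le\frac12\Lambda(V)$.
\end{proof}

\section{Relation to the band centre anomaly}\label{s:weak}

For centred $V$ with variance $\sigma^2$, second order perturbation theory predicts $\gamma(\eps V-E)\approx\eps^2\sigma^2/(8-2E^2)$ for $|E|<2$. Kappus and Wegner \cite{KW} noticed that the coefficient $1/8$ is wrong at $E=0$, and Derrida and Gardner \cite{DG} found the correct value $\kappa$. Rigorous treatments, under additional assumptions on $V$, are given in \cite{CK,SB}. Theorem~\ref{t:main} shows that this anomalous coefficient is extremal: no energy and no background can lower it, even if they are allowed to depend on $\eps$.

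\begin{theorem}\label{t:weak}
The relation \eqref{e:weak} holds for every $V$ with finite variance.
\end{theorem}

\begin{proof}
We may assume that $\E V=0$; let $\sigma^2=\Var V$. By \eqref{e:lazy},
\[
   \gamma\big(\eps\eta(V-V')\big)\le\gamma_*(\eps V)\le\gamma(\eps V),
\]
and $\eta(V-V')$ is also centred with variance $\sigma^2$. So it suffices to show that
\begin{equation}\label{e:kw}
   \gamma(\eps Z)=\kappa\sigma^2\eps^2+o(\eps^2)
\end{equation}
for every centred $Z$ with variance $\sigma^2$. This is the formula of \cite{DG}. Since we assume only two moments, we include a proof; it is a version of the diffusion argument of \cite{DG,SB}.

The vector fields $D_1=u_2\,\partial_{u_1}$ and $D_2=u_1\,\partial_{u_2}$ generate the flows $U(t)$ and $U(t)^\top$ on $\R^2\setminus\{0\}$. Put $\mathcal L=D_1^2+D_2^2$ and $u=|u|(\cos\theta,\sin\theta)$. Direct differentiation gives $\mathcal L\log|u|=\cos^22\theta$. On functions of $\theta$ we have $D_1=-\sin^2\theta\,\partial_\theta$ and $D_2=\cos^2\theta\,\partial_\theta$, so that
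\[
   \mathcal L=(a\,\partial_\theta)^2,\qquad
   a(\theta)^2=\sin^4\theta+\cos^4\theta=\tfrac12(1+\cos^22\theta).
\]
The substitution $t=\cos2\theta$ shows that the mean of $\cos^22\theta$ with respect to the weight $d\theta/a(\theta)$ is
\[
   \frac{\int_0^1t^2(1-t^4)^{-1/2}\,dt}{\int_0^1(1-t^4)^{-1/2}\,dt}
   =\frac{B(3/4,1/2)}{B(1/4,1/2)}=4\kappa .
\]
Hence $\mathcal Lh=4\kappa-\cos^22\theta$ has a smooth $\pi$-periodic solution $h$. The function $\Phi(u)=\log|u|+h(\theta)$ is even and satisfies $\mathcal L\Phi=4\kappa$.

All derivatives of $\Phi$ of positive order along $D_1,D_2$ are smooth periodic functions of $\theta$, and so they are bounded. By Taylor's formula,
\[
   \big|\Phi(U(t)u)-\Phi(u)-tD_1\Phi(u)-\tfrac12t^2D_1^2\Phi(u)\big|\le C\min\{t^2,|t|^3\},
\]
and the same holds for $U(t)^\top$ and $D_2$. Also $|D_1^2\Phi(U(t)^\top u)-D_1^2\Phi(u)|\le C|t|$. By dominated convergence, $\E\min\{|\eps Z|^2,|\eps Z|^3\}=o(\eps^2)$. Since $T(v_2)T(v_1)=-U(v_2)U(-v_1)^\top$, we conclude that
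\begin{align*}
   \E\,\Phi\big(T(\eps Z')T(\eps Z)u\big)-\Phi(u)
   &=\tfrac12\sigma^2\eps^2\mathcal L\Phi(u)+o(\eps^2)\\
   &=2\kappa\sigma^2\eps^2+o(\eps^2),
\end{align*}
uniformly in $u\neq0$. Iteration, the boundedness of $h$ and \eqref{e:sphere} give \eqref{e:kw}.
\end{proof}

\section{Relation to random walks on groups}\label{s:groups}

It was observed in \cite{LST} that \eqref{e:lst} extends to sums of $2m$ terms in which half of the signs are reversed. We now prove a counterpart for long non-commutative products with arbitrary signs.

Let $G$ be a second countable topological group, and let $\psi$ be a negative definite function on $G$ such that $\psi(gh)\le\psi(g)+\psi(h)$. For a random element $g$ with $\E\,\psi(g)<\infty$ and independent copies $g_j$, the speed
\[
   \ell(g)=\lim_{n\to\infty}\frac1n\,\E\,\psi(g_1\cdots g_n)
\]
exists by subadditivity. For $G=\SL_2(\C)$ and $\psi=\log\|\cdot\|$ it equals $\lambda(g)$. Other examples of $\psi$ are the word length on a free group and the displacement of a base point under isometries of a real hyperbolic space.

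\begin{theorem}\label{t:groups}
Let $G$ and $\psi$ be as above, and let $g_1,g_2,\dots$ be independent random elements of $G$ with $\E\,\psi(g_j)<\infty$. Then
\begin{equation}\label{e:nonstat}
   \E\,\psi(g_1\cdots g_n)\ge\frac12\sum_{j=1}^n\ell\big(g_j^{-1}g_j'\big),\qquad n\ge1 .
\end{equation}
If all $g_j$ have the law of $g$, then for every deterministic sequence of signs $\eps_j=\pm1$ the numbers $L_n=\E\,\psi(g_1^{\eps_1}\cdots g_n^{\eps_n})$ satisfy
\begin{equation}\label{e:signs}
   \frac12\,\ell(g^{-1}g')\le\liminf_{n\to\infty}\frac{L_n}n
   \le\limsup_{n\to\infty}\frac{L_n}n\le\ell(g).
\end{equation}
Thus alternating signs give the least speed and constant signs give the greatest.
\end{theorem}

We use the standard description of $\psi$ by a Hilbert space cocycle; see \cite{EO} for its use in the study of random walks. In the proof of \eqref{e:nonstat}, variance plays the role that Furstenberg entropy plays in \cite{GK}.

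\begin{proof}
There is a continuous action of $G$ by affine isometries $g\cdot x=\pi(g)x+\beta(g)$ on a real Hilbert space such that $\psi(g)=\|\beta(g)\|^2$, see \cite[Section 2.10]{BHV}. We have $\beta(gh)=\beta(g)+\pi(g)\beta(h)$ and $\pi(g)^*\beta(g)=-\beta(g^{-1})$. Expanding the square, we find for independent $h_j$ with $\E\,\psi(h_j)<\infty$ that
\begin{multline}\label{e:expand}
   \E\,\psi(h_1\cdots h_n)=\sum_j\E\,\psi(h_j)\\
   -2\sum_{i<j}\big\langle\E\beta(h_i^{-1}),\
   \E\pi(h_{i+1})\cdots\E\pi(h_{j-1})\,\E\beta(h_j)\big\rangle .
\end{multline}

\emph{Lower bounds.} Let the $h_j$ be copies of $h=g^{-1}g'$. This element has the same law as its inverse, and $\E\pi(h)=(\E\pi(g))^*\,\E\pi(g)$ is a positive operator. All inner products in \eqref{e:expand} are then non-negative, so $\ell(h)\le\E\|\beta(h)\|^2$. For fixed $x$, the same argument applies to the cocycle $g\mapsto g\cdot x-x$. This cocycle differs from $\beta$ by at most $2\|x\|$ in norm, which changes the left side of \eqref{e:expand} by $O(\sqrt n)$ and leaves the speed unchanged. With $\Var Z=\E\|Z-\E Z\|^2$, we obtain
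\[
   \ell(g^{-1}g')\le\E\|g'\cdot x-g\cdot x\|^2=2\Var(g\cdot x)
   \qquad\text{for every }x .
\]
If $Z$ is square integrable and independent of $g$, conditioning on $g$ gives
\[
   \Var(g\cdot Z)=\Var Z+\Var(g\cdot\E Z)\ge\Var Z+\tfrac12\,\ell(g^{-1}g').
\]
Since $\E\,\psi(g_1\cdots g_n)\ge\Var(g_1\cdots g_n\cdot0)$, induction proves \eqref{e:nonstat}. The two alternating products differ only in their end factors, so $\ell(g^{-1}g')=\ell(g\,g'^{-1})$. The first inequality in \eqref{e:signs} follows.

\emph{Upper bound.} Fix $0<r<1$. Cut the word $g_1^{\eps_1}\cdots g_n^{\eps_n}$ at each of its $n-1$ gaps, independently with probability $1-r$. Let $L_n(r)$ be the expected sum of the values of $\psi$ on the pieces. By subadditivity, $L_n\le L_n(r)$. Put
\[
   B_\pm=r\,\E\pi(g^{\pm1}),\qquad d_\pm=\E\beta(g^{\pm1}),\qquad v_\pm=(I-B_\pm)^{-1}d_\pm .
\]
Since $B_-=B_+^*$, the number $\alpha=\langle d_-,v_+\rangle$ also equals $\langle d_+,v_-\rangle$. Two indices $i<j$ lie in the same piece with probability $r^{j-i}$. Hence \eqref{e:expand} gives $L_n(r)=n\,\E\,\psi(g)-2r\Sigma_n$, where
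\[
   \Sigma_n=\sum_{i<j}\big\langle d_{-\eps_i},B_{\eps_{i+1}}\cdots B_{\eps_{j-1}}d_{\eps_j}\big\rangle
   =\sum_{i=1}^n\langle d_{-\eps_i},m_{i+1}\rangle ,
\]
with $m_{n+1}=0$ and $m_i=d_{\eps_i}+B_{\eps_i}m_{i+1}$.

Let $Q(m)=\frac12\|m-v_+-v_-\|^2$. Suppose that $\eps_i=+1$, and write $z=m_{i+1}-v_+$. Then $m_i-v_+=B_+z$, and
\begin{align*}
   Q(m_i)-Q(m_{i+1})
   &=\tfrac12\big(\|B_+z\|^2-\|z\|^2\big)+\langle v_-,z-B_+z\rangle\\
   &\le\langle d_-,z\rangle=\langle d_{-\eps_i},m_{i+1}\rangle-\alpha .
\end{align*}
Interchanging $+$ and $-$ gives the same final bound when $\eps_i=-1$. Summing over $i$ yields $\Sigma_n\ge n\alpha-Q(0)$, and therefore
\[
   \limsup_{n\to\infty}\frac{L_n}n\le\ell_r:=\E\,\psi(g)-2r\alpha .
\]
To estimate $\ell_r$, take all signs equal to $+1$. Then $\Sigma_n/n\to\alpha$, so $L_n(r)/n\to\ell_r$. For each $\delta>0$ there is $C_\delta\ge0$ such that $\E\,\psi(g_1\cdots g_k)\le(\ell(g)+\delta)k+C_\delta$ for all $k$. The expected number of pieces is at most $1+(1-r)n$. Hence $\ell_r\le\ell(g)+\delta+C_\delta(1-r)$. Let $r\uparrow1$ and then $\delta\downarrow0$.
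\end{proof}

\section{A counterexample}\label{s:counter}

By Theorem~\ref{t:groups}, every random $g\in\SL_2(\C)$ with $\E\log\|g\|<\infty$ satisfies
\begin{equation}\label{e:matrix}
   \lambda(g^{-1}g')\le\lambda(g)+\lambda(g^{-1}),
\end{equation}
the two terms on the right being equal. We show that for each $d\ge3$ this fails for some bounded random $g\in\SL_d(\R)$.

For $h\in\SL_d(\R)$ put $\chi(h)=\E\log|h\vartheta|$, with $\vartheta$ uniform on the unit sphere, and let $\Psi(h)=\chi(h)+\chi(h^{-1})$. The function $\Psi$ is continuous, symmetric and zero at the identity. By \eqref{e:sphere} it is unbounded. For $d\ge3$ the group $\SL_d(\R)$ has Kazhdan's property (T), so all its negative definite functions are bounded \cite[Sections 1.4 and 2.12]{BHV}. Thus $\Psi$ is not negative definite: there are matrices $h_i$ and reals $c_i$ with $\sum c_i=0$ and $\sum c_ic_j\Psi(h_i^{-1}h_j)>0$. Normalizing the positive and negative parts of $(c_i)$, we obtain independent random matrices $p,q$, each with finitely many values, such that
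\begin{equation}\label{e:fail}
   \E\,\Psi(p^{-1}p')+\E\,\Psi(q^{-1}q')>2\,\E\,\Psi(q^{-1}p).
\end{equation}

Let $K$ be Haar distributed on $\mathrm{SO}(d)$ and independent of $p,q$, and set $g=pKq^{-1}$. When a product of copies of $g^{\pm1}$ acts on a vector, each factor $K^{\pm1}$ makes the direction uniform again. As in \cite{CN}, the expected logarithmic increments between successive rotations add up, and \eqref{e:sphere} gives
\begin{gather*}
   \lambda(g)=\E\,\chi(q^{-1}p),\qquad \lambda(g^{-1})=\E\,\chi(p^{-1}q),\\
   \lambda(g^{-1}g')=\E\,\chi(p^{-1}p')+\E\,\chi(q^{-1}q')
   =\tfrac12\,\E\,\Psi(p^{-1}p')+\tfrac12\,\E\,\Psi(q^{-1}q').
\end{gather*}
So \eqref{e:fail} says that $\lambda(g^{-1}g')>\lambda(g)+\lambda(g^{-1})$. For at least one of $g$ and $g^{-1}$, inverting every second factor strictly increases the growth rate.

\begin{remark}
For $d=2$ the same construction leads back to the scalar inequality. Let $X,Y$ be i.i.d.\ and integrable, and take $p=\diag(e^{tX},e^{-tX})$ and $q=\diag(e^{-tY},e^{tY})$. Dividing \eqref{e:matrix} by $2t$ and letting $t\to\infty$, we recover $\E|X-Y|\le\E|X+Y|$.
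\end{remark}

\end{document}
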